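# Robust Sequential Search by Direct Verification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A searcher with free recall and discounting faces an unknown number of i.i.d. offers from an unknown distribution on $[0,1]$. Schlag and Zapechelnyuk (2016) found a randomized rule whose competitive ratio is sequentially optimal once the best available offer is at least $1/6$. We give a short, elementary proof of their result, with a misprint in its statement corrected. The proof covers every discount factor, finite and infinite numbers of offers, and history-dependent competing rules. It checks one explicit inequality for an arbitrary distribution, so it needs no reduction to stationary rules or to two-point distributions.

## 1 Introduction

This paper is about when to stop searching if the distribution of offers is unknown. Think of a worker who sees one job offer per round and may return to any earlier one. Delay is costly because payoffs are discounted. She knows that values lie in $[0,1]$, but not how they are distributed or how many offers remain. She therefore judges a rule by its competitive ratio, the share of an informed searcher's payoff that it secures in every environment. She applies this test again after each offer.

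Schlag and Zapechelnyuk (2016, Proposition 4) solve this problem for all histories at which the best available offer $y$ is at least $1/6$. They give a stopping probability $p^*(y)$ and its competitive ratio $R^*(y)\ge 2/3$, and show that this ratio cannot be raised at one history without being lowered at a later one. Their argument reduces the problem to stationary rules, reduces the environments to infinite sequences of two-point lotteries, and then minimizes over the three parameters of such a lottery. The number $1/6$ comes from a calculation in this last step that they do not display.

We prove the same result without any of these steps. If the informed searcher has cutoff $c$ and offers never run out, she earns $\max\{y,c\}$. So the payoff that the rule must deliver is
$$W(y)=R^*(y)\max\{y,c\}.$$
We check that, for $y\ge1/6$, following the rule for one round and then receiving $W$ is worth at least $W(y)$. The check consists of bounding a function of the next offer by a straight line and taking expectations. Induction then gives the guarantee for any number of offers. For optimality, we add the rule's surpluses in two test environments, with weights chosen so that the gain from a deviation in one cancels the loss in the other. The argument also explains the threshold $1/6$: it is where $R^*$ reaches $2/3$ for a patient searcher, and $2/3$ is the slope in the elementary bound $R^*(x)\ge(1+2\sqrt x)/3$.

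The closest work is the paper just cited and its journal version, Schlag and Zapechelnyuk (2021). The latter assumes infinitely many offers, scores a rule by its lowest ratio over all histories, and again identifies two-point distributions as the worst cases. The model, the rule and the two test environments are due to these authors. So are the observations that priors can be replaced by single environments, and that a small perturbation makes any distribution consistent with any history. The informed searcher's cutoff goes back to McCall (1970) and Weitzman (1979). Bounding a payoff by iterating a one-round inequality is standard in dynamic programming (Blackwell 1965). Our contribution is the verification for $W$, its extension to finite horizons, and the cancellation argument. Everything we use from these papers is proved below.

## 2 Model

### 2.1 Preliminaries

Fix a discount factor $\delta\in(0,1)$ and an outside option $a\in(0,\delta)$. An *environment* $E=(n,F)$ consists of a number of offers $n\in\mathbb N\cup\{\infty\}$ and a distribution $F$ on $[0,1]$ from which they are drawn independently. We write $x\vee y=\max\{x,y\}$ and $x^+=x\vee0$.

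The *search value* of a history $h=(x_1,\dots,x_t)$ is $y=a\vee x_1\vee\dots\vee x_t$. A *search rule* $q$ assigns to each history, measurably, a probability $q(h)$ of stopping and taking the search value. Stopping is forced when no offers remain.

Let $U^q(E,h)$ be the expected payoff of $q$ from history $h$ on, discounted to the date of $h$, when future offers are drawn from $F$. Let $V(E,h)=\sup_qU^q(E,h)$. This is the payoff of an *expert*, who knows $E$.

### 2.2 The expert's payoff

Fix $F$ and let $X,X_1,X_2,\dots$ be independent draws from it. The function $y-\delta\,\mathbb E[y\vee X]$ is continuous and strictly increasing. It is nonpositive at $0$ and nonnegative at $\delta$. Its root $c\in[0,\delta]$ is the *cutoff* of $F$:
$$\delta\,\mathbb E[c\vee X]=c,\qquad\text{equivalently}\qquad \delta\,\mathbb E(X-c)^+=(1-\delta)c. \tag{1}$$
With search value $y$ and $m$ offers left, the expert earns
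$$V_m(y)=(y\vee c)-\Delta_m(y),\qquad \Delta_m(y)=\delta^m\,\mathbb E\big(c-(y\vee X_1\vee\dots\vee X_m)\big)^+. \tag{2}$$
The Appendix recalls the induction behind this formula. Forcing a stop after $m$ further offers changes the payoff of any rule by at most $\delta^m$. Hence payoffs for $n=\infty$ are the limits of those for finite $n$, and $V_\infty(y)=y\vee c$.

### 2.3 Performance criterion

Let $\mathcal E(h)$ be the set of environments in which offers remain after $h$ and the offers in $h$ lie in the support of $F$. The *competitive ratio* of $q$ at $h$ is
$$R^q(h)=\inf_{E\in\mathcal E(h)}\frac{U^q(E,h)}{V(E,h)}.$$
Taking the infimum over Bayesian priors gives the same number. Indeed, the payoff of $q$ is the posterior average of $U^q(E,h)$, while a Bayesian earns at most the posterior average of $V(E,h)$.

A rule $q$ is an *improvement* over $p$ at $h$ if $R^q(h)>R^p(h)$ and $R^q(h')\ge R^p(h')$ for every continuation $h'$ of $h$. A rule is *sequentially optimal* in a subgame if it admits no improvement at any history of that subgame.

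## 3 Optimal Performance

### 3.1 The rule

Let $K(y)=\frac1\delta\left(1-\frac{(1-\delta)y}{2\delta}\right)$. For $y\in(0,1]$ define
$$R^*(y)=\begin{cases}\frac12+\frac18\left(y+\sqrt{y(y+8)}\right),& y\le\frac{\delta^2}{2-\delta},\\[2pt] K(y)-\sqrt{K(y)^2-1/\delta},&\frac{\delta^2}{2-\delta}<y<\delta,\\[2pt] 1,&y\ge\delta,\end{cases} \tag{3}$$
and let $p^*$ be the rule that stops at search value $y$ with probability
$$p^*(y)=\begin{cases}\dfrac{2(1-\delta)}{4-2\delta+y-\sqrt{y(y+8)}},& y\le\frac{\delta^2}{2-\delta},\\[8pt] \dfrac{1-R^*(y)}{1-y/\delta},&\frac{\delta^2}{2-\delta}<y<\delta,\\[6pt] 1,&y\ge\delta.\end{cases} \tag{4}$$

The statement in Schlag and Zapechelnyuk (2016) has $K^2-1$ in place of $K^2-1/\delta$. This is a misprint: it would make $p^*(y)$ unbounded as $y\uparrow\delta$, and the ratio obtained at the end of Step 1 of their proof agrees with (3).

The first lemma collects what we need from these formulas.

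**Lemma 1.** *Let $y\in(0,1]$, $r=R^*(y)$ and $p=p^*(y)$. Then*
$$p(1-r)=(1-p)(1-\delta)r. \tag{5}$$
*If $y<\delta$, then $\frac12<r<1$, $0<p<1$, and*
$$r(rb-y)=\frac{b(1-r)^2}{1-b},\qquad\text{where } b=\min\Big\{\delta,\;2-\frac1r\Big\}. \tag{6}$$
*Moreover, $R^*$ is nondecreasing, $R^*(\frac16)\ge\frac23$, and*
$$\frac{1+2\sqrt y}{3}\le R^*(y)\le\frac{2+y/\delta}{3}. \tag{7}$$

Equation (5) says that the rule earns the share $r$ when no better offer ever arrives. Equation (6) says that it earns the same share against the lottery over $0$ and $1$ whose cutoff is $b$. All proofs are in the Appendix.

### 3.2 A guarantee for one round

**Lemma 2.** *Let $F$ be any distribution on $[0,1]$, let $c$ be its cutoff, and put $W(x)=R^*(x)(x\vee c)$. Then for every $y\in[\frac16,1]$,*
$$W(y)\le p^*(y)\,y+(1-p^*(y))\,\delta\,\mathbb E\,W(y\vee X). \tag{8}$$

The intuition is as follows. When $y<c$, stopping may leave the searcher short of her target $R^*(y)c$. Continuing yields a surplus, because a better offer raises her share above $R^*(y)$. We bound this surplus from below by an affine function of $X\vee c$. The expectation of such a function is determined by (1), so the shape of $F$ plays no further role.

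### 3.3 A limit on performance

For a history $h$, let $h^k$ denote $h$ followed by $k$ offers of value zero, with $h^0=h$.

**Lemma 3.** *Let $h$ be a history with search value $y$, and let $q$ be any rule with $R^q(h^k)\ge R^*(y)$ for all $k\ge0$. Then $R^q(h)=R^*(y)$ and $q(h)=p^*(y)$.*

Consider the two environments described after Lemma 1. Stopping more often than $p^*$ helps in the first and hurts in the second, at a fixed rate of exchange. A surplus in both today would therefore require a larger combined surplus tomorrow. This cannot continue forever, since payoffs are bounded.

### 3.4 Sequentially optimal performance

We can now state the result of Schlag and Zapechelnyuk (2016, Proposition 4).

**Proposition 1.** *For every $\delta\in(0,1)$, the rule $p^*$ is sequentially optimal in every subgame whose search value is at least $\frac16$. At every history with search value $y\ge\frac16$, its competitive ratio equals $R^*(y)$.*

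The proof iterates Lemma 2 and then applies Lemma 3. A finite number of offers needs one more observation. The deadline costs the expert $\Delta_m(y)$, and we show that it lowers the rule's guarantee by at most $\frac23\Delta_m(y)$. As $R^*(y)\ge\frac23$, the share $R^*(y)$ is preserved.

**Remark.** No smaller threshold gives the formula $R^{p^*}=R^*$ for all discount factors. At a history with search value $y<\frac16$, the competitive ratio of $p^*$ is strictly below $R^*(y)$ once $\delta$ is close enough to $1$. Schlag and Zapechelnyuk (2016) observed this numerically, and we verify it at the end of the Appendix. We do not determine the optimal ratio below $\frac16$.

## Appendix

**Proof of (2).** For $m=0$ the formula reads $V_0(y)=y$. Note that
$$\Delta_m(y)=\delta\,\mathbb E\,\Delta_{m-1}(y\vee X). \tag{9}$$
So if (2) holds for $m-1$, continuing is worth $\delta\,\mathbb E[y\vee c\vee X]-\Delta_m(y)$. If $y\ge c$, then $\Delta_m(y)=0$ and this value is at most $y$, so the expert stops. If $y<c$, it equals $c-\Delta_m(y)$. The expert then continues, since one more draw already yields $\delta\,\mathbb E[y\vee X]>y$. ∎

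**Proof of Lemma 1.** For $y\ge\delta$, (5) and (7) are immediate. For $r\in[\frac12,1]$ let
$$Y(r)=\max_{0\le z\le\delta}\Big\{rz-\frac{(1-r)^2}{r}\cdot\frac{z}{1-z}\Big\}.$$
The maximand is concave in $z$, and the maximum is attained at $b=\min\{\delta,2-1/r\}$. Thus (6) is the equation $y=Y(r)$. For $z>0$ the maximand is strictly increasing in $r$, and $b>0$ when $r>\frac12$. So $Y$ increases strictly and continuously from $Y(\frac12)=0$ to $Y(1)=\delta$. We check that its inverse is (3).

If $r\le\frac1{2-\delta}$, then $b=2-1/r$ and $y=(2r-1)^2/r$. This covers the values $y\le\frac{\delta^2}{2-\delta}$. Here $r$ is the larger root of $4r^2-(4+y)r+1=0$, as in (3). Also $2/r=4+y-\sqrt{y(y+8)}$, so (4) gives $p=(1-\delta)r/(1-\delta r)$.

If $\frac1{2-\delta}<r<1$, then $b=\delta$ and $y=Y(r)$ rearranges to
$$(1-\delta)\,r\,(1-y/\delta)=(1-r)(1-\delta r).$$
Here $r$ is the smaller root of $r^2-2K(y)r+1/\delta=0$, as in (3), and again (4) gives $p=(1-\delta)r/(1-\delta r)$.

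This proves (5), (6), the ranges of $r$ and $p$, and monotonicity. Finally,
$$\delta(3r-2)\le\delta\,\frac{(2r-1)^2}{r}\le b(2r-1)\le Y(r)\le\frac{(2r-1)^2}{r}\le\frac{(3r-1)^2}{4}.$$
From left to right, these inequalities follow from:

- the identity $(2r-1)^2-r(3r-2)=(1-r)^2$;
- the bound $b\ge\delta(2-1/r)$;
- the bound $1-b\ge(1-r)/r$;
- relaxing the constraint $z\le\delta$ to $z<1$;
- the identity $r(3r-1)^2-4(2r-1)^2=(1-r)^2(9r-4)$.

The two outer bounds give (7). The fourth inequality gives $Y(\frac23)\le\frac16$, and hence $R^*(\frac16)\ge\frac23$. ∎

**Proof of Lemma 2.** Write $r=R^*(y)\ge\frac23$ and $p=p^*(y)$. If $y\ge c$, then $W(y\vee X)\ge ry=W(y)$. Then (8) follows, because (5) is equivalent to $p+(1-p)\delta r=r$.

Let $y<c$, so that $y<\delta$, and define
$$G=\big(R^*(y\vee X)-r\big)(X\vee c)\ge0.$$
By (1), $\delta\,\mathbb E\,W(y\vee X)=rc+\delta\,\mathbb EG$. So (8) reads $p(rc-y)\le(1-p)\delta\,\mathbb EG$. By (5), this is equivalent to
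$$r(rc-y)\le(1-r)\,\frac{\delta}{1-\delta}\,\mathbb EG. \tag{10}$$
We may assume $rc>y$, as otherwise (10) is trivial. Let $b$ be as in (6).

*Case 1: $b=2-1/r$.* Then $b\ge\frac12$ and $1-r=r(1-b)$. By (6), $y=rb^2$, so $c>b^2$. Take $x\in[c,1]$ and put $w=\sqrt x>b$. Then
$$\Big(1-\frac{b^2}{c}\Big)\Big(1-\frac cx\Big)\le\Big(1-\frac bw\Big)^2\le(1-b)(w-b)\le(1-b)\,\frac{R^*(x)-r}{r}.$$
The first inequality is $b^2/c+c/x\ge2b/w$. The second holds because $b\ge\frac12$ gives
$$(1-b)w^2-(w-b)=(1-w)\big(b(1+w)-w\big)\ge0.$$
The third holds because, by (7),
$$R^*(x)\ge1-\tfrac23(1-w)\ge1-r(1-w)=r+r(w-b).$$
Multiply the chain by $r^2x$. Since $G\ge0$ when $X<c$, we obtain for every value of $X$
$$r(rc-y)\,\frac{(X-c)^+}{c}\le(1-r)\,G.$$
Taking expectations and using (1) gives (10).

*Case 2: $b=\delta$.* Then $\delta\le2-1/r$, that is, $r\ge\frac{1-r}{1-\delta}$. For every value of $X$,
$$G\ge(1-r)\,\frac{(X\vee c)-\delta}{1-\delta}.$$
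Indeed, if $X\le\delta$, the right-hand side is nonpositive. If $X>\delta$, then $G=(1-r)X$, and $X\ge\frac{X-\delta}{1-\delta}$ because $X\le1$. Taking expectations and using (1), then $c\le\delta$ and (6), we get
$$
\begin{aligned}
(1-r)\frac{\delta}{1-\delta}\,\mathbb EG&\ge\Big(\frac{1-r}{1-\delta}\Big)^2(c-\delta^2)
=\frac{\delta(1-r)^2}{1-\delta}-\Big(\frac{1-r}{1-\delta}\Big)^2(\delta-c)\\
&\ge r(r\delta-y)-r^2(\delta-c)=r(rc-y).
\end{aligned}
$$
This is (10). ∎

**Proof of Lemma 3.** In this proof $n=\infty$, and we identify an environment with its distribution. We first show that for every history $h'$ and every $F$, whether or not it is consistent with $h'$,
$$U^q(F,h')\ge R^q(h')\,V(F,h'). \tag{11}$$
Let $H$ have full support on $[0,1]$ and atoms at the offers in $h'$. Then (11) holds for $(1-\varepsilon)F+\varepsilon H$ by the definition of $R^q$. Couple the draws from this mixture with those from $F$, so that each pair differs with probability at most $\varepsilon$. A first difference at the $j$-th future offer changes the payoff of any rule by at most $\delta^j$. So $U^q$ and $V$ each change by at most $\varepsilon\delta/(1-\delta)$. Letting $\varepsilon\to0$ gives (11).

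Let $F_\sigma$ give the offer $1$ with probability $\sigma$ and $0$ otherwise. Then $V(F_0,h^k)=y$. If $y\ge\delta$, the hypothesis forces $R^q(h)=1$, and (11) with $F=F_0$ forces $q(h)=1$.

Let $y<\delta$, take $r$ and $b$ from Lemma 1, and set
$$\sigma=\frac{(1-\delta)b}{\delta(1-b)}\in(0,1],\qquad \lambda=\frac{rb-y}{1-r}.$$
By (6), $\lambda>0$ and $\lambda(1-\delta)r=\delta\sigma(1-r)$. We have $\delta(\sigma+(1-\sigma)b)=b$, so $F_\sigma$ has cutoff $b>y$ and $V(F_\sigma,h^k)=b$. By (11), the bounded sequences
$$A_k=\frac{U^q(F_0,h^k)}{y}-r,\qquad B_k=U^q(F_\sigma,h^k)-rb$$
are nonnegative.

Write $q_k=q(h^k)$ and $e_k=q_k(1-r)-(1-q_k)(1-\delta)r$. Conditioning on the next round, and using that no payoff exceeds $1$, we have
$$
\begin{aligned}
A_k&=q_k+(1-q_k)\delta(r+A_{k+1})-r\\
&=e_k+(1-q_k)\delta A_{k+1},\\[4pt]
B_k&\le q_ky+(1-q_k)\delta\big(\sigma+(1-\sigma)(rb+B_{k+1})\big)-rb\\
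&=-q_k(rb-y)+(1-q_k)\delta\sigma(1-r)+(1-q_k)\delta(1-\sigma)B_{k+1}\\
&\le-\lambda e_k+\delta B_{k+1}.
\end{aligned}
$$
Hence
$$0\le\lambda A_k+B_k\le\delta\,(\lambda A_{k+1}+B_{k+1})\quad\text{for all }k.$$
A bounded sequence with this property is identically zero, so $A_k=0$ for all $k$. Now $A_0=0$ and (11) give $R^q(h)\le r$, and thus $R^q(h)=r$. Also $e_0=0$, which by (5) means $q(h)=p^*(y)$. ∎

**Proof of Proposition 1.** Fix $F$ with cutoff $c$. Let $U_m(y)$ be the payoff of $p^*$ at search value $y$ with $m$ offers left. We show by induction that
$$U_m(y)\ge W(y)-\tfrac23\Delta_m(y)\qquad\text{for all }y\in[\tfrac16,1]. \tag{12}$$
Let $m=0$, so that $U_0(y)=y$. If $y\ge c$, then $W(y)\le y$ and $\Delta_0(y)=0$. If $y<c$, then (7) and $c\le\delta$ give
$$W(y)=R^*(y)\,c\le\frac{2c+y}{3}=y+\tfrac23\Delta_0(y).$$
Let $m\ge1$ and $p=p^*(y)$. Since $y\vee X\ge\frac16$, the induction hypothesis, Lemma 2 and (9) give
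$$U_m(y)=py+(1-p)\,\delta\,\mathbb E\,U_{m-1}(y\vee X)\ge W(y)-\tfrac23(1-p)\Delta_m(y),$$
which implies (12).

As $R^*(y)\ge\frac23$, it follows from (12) and (2) that
$$U_m(y)\ge R^*(y)\big((y\vee c)-\Delta_m(y)\big)=R^*(y)\,V_m(y).$$
Letting $m\to\infty$ covers infinitely many offers. Since $F$ was arbitrary, $R^{p^*}(h)\ge R^*(y)$ at every history $h$ with search value $y\ge\frac16$.

Fix such a history $h$. All the histories $h^k$ have the same search value, so Lemma 3 applied to $p^*$ gives $R^{p^*}(h)=R^*(y)$. An improvement $q$ over $p^*$ at $h$ would satisfy $R^q(h^k)\ge R^*(y)$ for all $k$, with strict inequality for $k=0$. Lemma 3 rules this out. ∎

**Proof of the Remark.** Let $\rho$ denote the first expression in (3), so that $\rho(\frac16)=\frac23$, $\rho(1)=1$ and $\rho'(1)=\frac13$. Fix $y\in(0,\frac16)$, and put $r=\rho(y)<\frac23$ and $b=2-1/r$. The function $\rho(x)-r-r(1-b/x)$ vanishes at $x=1$, where its derivative is $\frac13-(2r-1)>0$. So there is $x\in(b,1)$ with
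$$\rho(x)-r<r(1-b/x).$$

For $\delta$ close to $1$ we have $x\le\frac{\delta^2}{2-\delta}$ and $\sigma=\frac{(1-\delta)b}{\delta(x-b)}\le1$. Consider infinitely many offers, each equal to $x$ with probability $\sigma$ and to $0$ otherwise. The cutoff is $b$, which exceeds $y=rb^2$. The left-hand side of (10) is $(1-r)br$. The right-hand side is $(1-r)b\,\frac{\rho(x)-r}{1-b/x}$, which is strictly smaller. Thus (8) fails at $y$.

By (5), $U_\infty(x)=x\rho(x)=W(x)$. Therefore
$$U_\infty(y)-W(y)<(1-p^*(y))\,\delta(1-\sigma)\big(U_\infty(y)-W(y)\big),$$
so $U_\infty(y)<W(y)=R^*(y)V_\infty(y)$. The claim follows from (11). ∎
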